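# Generating strong factors from weak ones: sharp thresholds for every continuous rank metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor investors screen signals with a rank metric and then combine them. We ask how strong the combination can be. In a population model, suppose that on every reweighting of the observations some factor in a library reaches level $\gamma$. For every metric that is a continuous function of the copula of return and factor, we find thresholds $\theta_2\ge\theta_3\ge\cdots$ that converge to the chance level. If $\gamma>\theta_{L+1}$, finitely many factors produce $L$ candidates for the return rank, the best of which has arbitrarily small mean error. If $\gamma<\theta_{L+1}$, this can be impossible.

For the rank information coefficient (IC), one candidate suffices at every positive level. This property characterizes IC among the metrics that average a continuous, strictly increasing function of the rank error. For Kendall's tau and Spearman's footrule, the worst-case number of candidates is of order $\gamma^{-1/2}$. We also treat noisy returns. If the library reaches IC $\gamma$ on those reweightings where IC $\alpha$ is attainable, a small network of its factors comes within $O(\alpha)$ of the best possible IC.

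## 1 Introduction

A factor strategy starts from many signals, each of little value alone. Zhang, Wu and Chen (2021) pose as an open question whether strong factors can be produced from such trivial ones. Their answer is empirical: they train a network on 68 common factors with the ListFold loss and obtain a profitable long-short portfolio. They also report that IC reflects profit better than NDCG-type metrics, including their two-sided NDCG@$\pm k$. We show that the two matters are linked. What can be generated from weak factors depends on the metric in which the factors are weak.

The natural framework is boosting (Schapire, 1990). A family of classifiers that has a fixed advantage over chance on every reweighting of the data can be combined into an almost perfect classifier. Rank metrics do not fit this theory directly, because the rank of a stock depends on all the other stocks. Reweighting therefore changes the target itself. A factor may also earn its score by ordering stocks within groups while knowing nothing about the order between groups.

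We measure the strength of a combination by the number of candidate ranks it must name for each stock. One accurate candidate gives an almost perfect ranking. Two candidates may leave open whether the stock should be bought or sold.

We make three contributions. First, for every continuous rank metric and every level other than the thresholds themselves, we determine how many candidates are needed (Theorem 3.2). The thresholds are the values of explicit games on the unit interval.

Secondly, we evaluate or estimate the thresholds of the usual metrics (Theorems 4.1–4.4). For libraries that reach level $\gamma$ on every reweighting, the worst case is as follows.

| Metric | Level | Candidates needed |
|---|---|---|
| IC, decile rank spread, one-sided NDCG | any level above chance | $1$ |
| Two-sided NDCG with decile grades and a 10% cutoff | above chance ($\approx0.199$), at most $3/8$ | between $2$ and $9$ |
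| Kendall's tau, Spearman's footrule | $0<\gamma\le1$ | $\Theta(\gamma^{-1/2})$ |

Up to scale and shift, IC is the only metric with the behavior of the first row among those that average a continuous, strictly increasing function of the rank error.

Thirdly, we weaken the assumption for IC, since a fixed level on every reweighting is too much to ask of noisy returns. It is enough that the library finds a weak signal wherever a signal of IC $\alpha$ exists. The combination is then within $O(\alpha)$ of the best predictor (Theorem 4.5).

Section 2 gives the definitions and reviews earlier work. Section 3 introduces the games and proves the general theorem. Section 4 studies individual metrics and noise, and Section 5 concludes.

## 2 Backgrounds

### 2.1 Factor Strategy

An observation is one stock in one period. It consists of the available information $X$ and the subsequent return $Y$. A *market* is the law $P$ of $(X,Y)$, where $Y$ has no atoms. A *factor* is a measurable real function of $X$, and a *library* $\mathcal H$ is a set of factors.

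A *reweighting* is a probability measure $Q\ll P$. Like sample weights in training, its density may depend on both $X$ and $Y$. Returns are never relabeled.

### 2.2 Overview of Rank Metrics

The *rank* of a random variable $Z$ with distribution function $F$ is $F(Z-)+\xi\,(F(Z)-F(Z-))$, where $\xi$ is an independent uniform variable. It is uniform on $[0,1]$. For a return $Y$ and a prediction $H$, let $U$ and $V$ be their ranks, with independent tie-breaking. Their joint distribution function is the copula $C_{Y,H}$. Copulas are 1-Lipschitz in each variable and form a compact set in the uniform norm (see Nelsen, 2006).

A *rank metric* is a continuous, hence uniformly continuous, real function $M$ on this set. We write $M(Y,H)=M(C_{Y,H})$, and $M_Q(h)$ for the value of $M(Y,h(X))$ under $Q$. The *chance level* $M_0$ is the value for independent $U$ and $V$. We use the following examples.

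- **Product metrics** are $\mathbb E[J(U)w(V)]$, with $J$ and $w$ bounded and measurable and $J$ nondecreasing. They include IC, $\rho=12\,\mathbb E[(U-\frac12)(V-\frac12)]$. They also include the decile rank spread, which is the mean return rank of the top predicted decile minus that of the bottom one.
- **Displacement metrics** are $-\mathbb E\,d(|U-V|)$, with $d$ continuous and strictly increasing on $[0,1]$. They include $\rho=1-6\,\mathbb E(U-V)^2$ and the footrule $\varphi=1-3\,\mathbb E|U-V|$.
- **Kendall's tau** is $\tau=\mathbb E[\operatorname{sgn}(Y'-Y)\operatorname{sgn}(H'-H)]$, where $(Y',H')$ is an independent copy.
- **NDCG.** Let $G(u)=(2^{\lceil10u\rceil}-1)/1023$, and let the position discount $w$ be a bounded probability density on $[0.9,1]$. Put
$$\mathrm{NDCG}=\mathbb E[G(U)w(V)],\qquad \mathrm{NDCG}^{\pm}=\tfrac12\,\mathbb E[G(U)w(V)+G(1-U)w(1-V)].$$
These are the population forms of NDCG@8 and NDCG@$\pm8$ on the 80 stocks of Zhang et al. (2021). Both have chance level $\int G\approx0.199$.

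Products with discontinuous $J$ or $w$ are still continuous in the copula. The marginals are fixed, so $J$ and $w$ can be approximated in $L^2$ by continuous functions.

**Definition 1.** A library has *level* $\gamma$ on $P$ if, for every reweighting $Q$, some $h\in\mathcal H$ has $M_Q(h)\ge\gamma$.

**Definition 2.** An *$L$-shortlist* generated by $\mathcal H$ is a tuple $(f_1,\dots,f_L)$ of measurable functions of finitely many factors in $\mathcal H$. Its *error* is $\mathbb E_P\min_l|f_l(X)-U|$. We write $\Lambda_M(\gamma)$ for the least $L\ge1$ such that every library of level $\gamma$, on every market, generates $L$-shortlists of arbitrarily small error.

### 2.3 Boosting

RankBoost (Freund et al., 2003) reweights pairs of items, and AdaRank (Xu and Li, 2007) reweights whole lists. Long and Servedio (2007) boost the area under the ROC curve, which concerns binary labels. Lin, Su and Yang (2026) design a learn-to-rank method that targets IC directly.

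The closest results concern classification. Brukhim et al. (2023) show that multiclass accuracy above $1/(L+1)$ can be boosted to a list of $L$ labels, and we take the use of lists from them. Bressan et al. (2024) obtain a hierarchy of game-valued thresholds for cost-sensitive losses, and Bressan et al. (2026) study more general error guarantees. These works have a fixed finite set of labels. Here the labels form a continuum and are re-ranked under each reweighting. The order among nearby returns then contributes to the metric, and the games must account for it.

## 3 Our Model

In this section we introduce a small family of markets and show that it contains every obstruction to boosting.

### 3.1 Strand Markets

Fix directions $\sigma\in\{-1,1\}^L$ and a Borel map $p$ from $[0,1]$ to the probability vectors in $\mathbb R^L$. Draw $T$ uniformly from $[0,1]$, draw $B\in\{1,\dots,L\}$ from $p(T)$, and put
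$$Y=3B+\sigma_BT.$$
We call this the *strand market* $(\sigma,p)$. The returns lie on $L$ separated strands. The variable $T$ gives the position along a strand, and $B$ says which strand it is.

A prediction $H$ is *admissible* if it is conditionally independent of $B$ given $T$. Its rank is then admissible too. Define
$$\theta_L(M)=\max_{\sigma\in\{-1,1\}^L}\ \inf_p\ \sup_{H\text{ admissible}}M(Y,H).\tag{1}$$
For example, when $\sigma=(-1,1)$ the predictor knows the size of a move but is not told its sign. The opponent chooses $p$ to make this knowledge as useless as possible.

### 3.2 Theoretical Analysis

We first record two stability properties of copulas.

**Lemma 3.1.** *(a) If $b$ is nondecreasing and $b(Y)$ takes finitely many values, each with probability at most $\eta$, then $\|C_{Y,H}-C_{b(Y),H}\|_\infty\le\eta$. The same holds in the second variable.*

*(b) If the joint distribution functions of $(Y,H)$ and $(Y',H')$ differ by at most $\eta$, then $\|C_{Y,H}-C_{Y',H'}\|_\infty\le3\eta$.*

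*Proof.* (a) The two copulas agree whenever the first argument is $0$ or a cumulative probability of $b(Y)$. Every point of $[0,1]$ is within $\eta/2$ of such a value, and both copulas are 1-Lipschitz.

(b) We have $C_{Y,H}(u,v)=\mathbb E[\psi_1(Y)\psi_2(H)]$, where each $\psi_i$ has the form $\mathbf 1\{z<c\}+\lambda\mathbf 1\{z=c\}$ with $\lambda\in[0,1]$, and the two means are $u$ and $v$. The same functions give $\mathbb E[\psi_1(Y')\psi_2(H')]=C_{Y',H'}(u',v')$, where $u',v'$ are their new means. Each $\psi_i$ is a mixture of indicators of half-lines, so each of the three expectations changes by at most $\eta$. The Lipschitz property finishes the proof. ∎

**Theorem 3.2.** *Let $M$ be a rank metric and $L\ge1$.*

*(i) Suppose $\gamma>\theta_{L+1}(M)$. There is a polynomial $N$, depending only on $M,\gamma,L$, such that for every $\varepsilon\in(0,1)$, every library of level $\gamma$ on any market generates an $L$-shortlist of error at most $\varepsilon$ from at most $N(1/\varepsilon)$ factors. The level is needed only on reweightings of density at most $N(1/\varepsilon)$.*

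*(ii) Suppose $\gamma<\theta_{L+1}(M)$. There are a market, in which $Y$ is a function of $X$, and a library of level $\gamma$ whose $L$-shortlists all have error at least $1/(8(L+1)^2)$.*

*(iii) The sequence $\theta_L(M)$ is nonincreasing and tends to $M_0$. Hence $\Lambda_M(\gamma)$ is finite for every $\gamma>M_0$.*

For (i) we maintain a forecast of the return and improve it whenever a test distinguishes real returns from simulated ones. This device comes from Trevisan et al. (2009), Hébert-Johnson et al. (2018) and Dwork et al. (2021). Our task is to make the library supply such a test. We show that a forecast which often hesitates among $L+1$ separated values can be reweighted into a strand market. No factor reaches $\gamma$ on the simulated returns there, although some factor does on the real ones.

*Proof of (i).* Put $r=L+1$ and choose $\gamma'\in(\theta_r,\gamma)$. For each $\sigma\in\{-1,1\}^r$, fix $p^\sigma$ such that $M(Y,H)<\gamma'$ for every admissible $H$. Choose $m\ge2$ such that $M$ changes by at most $\gamma-\gamma'$ between copulas at distance at most $12/m$. Set
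$$n=\lceil5/\varepsilon\rceil,\quad R=m^{2^L},\quad k=rn^{r+1}R,\quad \beta=\frac1{nk},\quad\delta=\frac1{nk^r},\quad\zeta=\frac{\beta\delta}m .$$
Let $I=\lceil kU\rceil$ be the *bin* of the return, where $U$ is its rank under $P$. Group the $k$ bins into $n$ equal *blocks* of consecutive bins.

**Forecasts and tests.** A forecast $g(x)$ is a positive probability vector on the bins. Let $\tilde P$ be the law of $(X,I)$ when $X$ has its true law and $I$ is drawn from $g(X)$. A test $\chi(x,i)\in[0,1]$ is *violated* if $|\mathbb E_P\chi-\mathbb E_{\tilde P}\chi|\ge\zeta$.

Given a violated test, let $s$ be the sign of this difference. Replace $g_i(x)$ by a normalized multiple of $g_i(x)e^{s\zeta\chi(x,i)}$. By Hoeffding's lemma, the loss $\mathbb E_P[-\log g_I(X)]$ falls by at least $\zeta^2-\zeta^2/8$. We start from the uniform forecast, whose loss is $\log k$. So there are at most $2\zeta^{-2}\log k$ updates.

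Call bin $i$ *active* at $x$ if $g_i(x)\ge\beta$. Call a set of $r$ bins from distinct blocks *heavy* if all of them are active with probability at least $\delta$. We continue as long as one of the following holds:

1. the test $\mathbf 1\{g_i(x)<\beta\}$ is violated;
2. there are $n^rR$ pairwise disjoint heavy sets.

In the first case we update at once. We claim that in the second case at most one new factor yields a violated test.

**Finding a strand market.** Some $R$ of the disjoint heavy sets use the same $r$ blocks. Order them by their lowest bin. By the theorem of Erdős and Szekeres (1935), any sequence of $s^2$ distinct numbers has a monotone subsequence of length $s$. Applying this to each of the other $L$ coordinates leaves $m$ heavy sets
$$A_l=\{a_{l1}<\dots<a_{lr}\},\qquad l=1,\dots,m,$$
such that each sequence $l\mapsto a_{lj}$ is strictly monotone. Let $\sigma_j$ be its direction.

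Let $E_l$ be the set of $x$ at which all of $A_l$ is active, and put $q_{lj}=\int_{(l-1)/m}^{l/m}p^\sigma_j(t)\,dt$. Define
$$W(x,a_{lj})=\frac{q_{lj}\,\mathbf 1_{E_l}(x)}{g_{a_{lj}}(x)\,P(E_l)},$$
and $W=0$ on the other bins. Then $0\le\beta\delta W\le1$. The measure $\tilde Q=W\tilde P$ is a probability measure that gives mass $q_{lj}$ to bin $a_{lj}$. Given that bin, $X$ has law $P(\cdot\mid E_l)$, which does not depend on $j$.

If the test $\beta\delta W$ is violated, the claim holds. Otherwise $|\mathbb E_PW-1|<1/m$, and $Q=WP/\mathbb E_PW$ is a reweighting of density at most $2/(\beta\delta)$. Take $h\in\mathcal H$ with $M_Q(h)\ge\gamma$. Suppose that none of the tests
$$\beta\delta\,W(x,i)\,\mathbf 1\{i\le a,\ h(x)\le t\}$$
is violated. Then the distribution functions of $(I,h(X))$ under $Q$ and $\tilde Q$ differ by at most $2/m$. In particular, every bin has $Q$-probability at most $5/m$.

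Now take the strand market $(\sigma,p^\sigma)$, with return $Y^*$, and put $l=\lceil mT\rceil$. Draw $X^*$ from $P(\cdot\mid E_l)$, independently of $B$ given $T$. Then $H=h(X^*)$ is admissible, and $(a_{lB},H)$ has the law of $(I,h(X))$ under $\tilde Q$. Moreover $a_{lB}$ is a nondecreasing function of $Y^*$, and each of its values has probability at most $1/m$. Parts (a), (b) and (a) of Lemma 3.1, in that order, give
$$\|C^Q_{Y,h(X)}-C_{Y^*,H}\|_\infty\le\frac5m+\frac6m+\frac1m=\frac{12}m.$$
Hence $M_Q(h)<\gamma$, a contradiction. This proves the claim.

**The shortlist.** When the process stops, take a maximal family of disjoint heavy sets and call their bins *exceptional*. There are fewer than $rn^rR=k/n$ such bins, and every heavy set contains one.

At $x$, list the midpoints of the blocks that contain an active, non-exceptional bin. Truncate or pad the list to length $L$. Some entry is within $1/(2n)$ of $U$ unless one of three events occurs.

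- The true bin is exceptional. This has probability at most $1/n$.
- The true bin is inactive. This has probability at most $k\beta+\zeta\le2/n$, because the first test is not violated.
- The list was truncated. Then all bins of some non-heavy set of $r$ bins from distinct blocks are active. This has probability at most $k^r\delta=1/n$.

The error is thus at most $4.5/n\le\varepsilon$. By induction on the updates, $g$ depends on $x$ only through the chosen factors. Finally, $k$ and $1/\zeta$ are polynomial in $n$. ∎

*Proof of (ii).* Put $r=L+1$, and take $\sigma\in\{-1,1\}^r$ for which the inf-sup in (1) exceeds $\gamma$. Let $P$ be the strand market with $p\equiv(1/r,\dots,1/r)$ and $X=(T,B)$. Let $\mathcal H$ consist of all Borel functions of $T$.

Under a reweighting $Q$, the variable $T$ has no atoms. Replacing it by its $Q$-rank $T'$ changes no return rank almost surely, and it turns $Q$ into a strand market with directions $\sigma$. So there is an admissible uniform $V$ with $M(Y,V)>\gamma$.

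It remains to remove the randomization. We use the theorem of Dvoretzky, Wald and Wolfowitz (1951): given finitely many finite atomless measures and a randomized rule with finitely many actions, some nonrandomized rule gives each action the same mass under each measure. It provides a Borel function $h(T')$ that has the same joint law with $(\lceil mT'\rceil,B)$ as $\lceil mV\rceil$ has. Three applications of Lemma 3.1(a) give $\|C_{Y,h(T')}-C_{Y,V}\|_\infty\le3/m$. Taking $m$ large shows that $\mathcal H$ has level $\gamma$.

Every shortlist generated by $\mathcal H$ is a function of $T$. Under $P$, given $T=t\in[\frac14,\frac34]$, the rank $U$ is uniform on $r$ points at mutual distance at least $1/(2r)$. One of these points is at distance at least $1/(4r)$ from all $L$ entries. The error is therefore at least $\frac12\cdot\frac1r\cdot\frac1{4r}$. ∎

*Proof of (iii).* The opponent may give a strand probability zero, so $\theta_{L+1}\le\theta_L$. A constant $H$ shows that $\theta_L\ge M_0$. If $p\equiv(1/L,\dots,1/L)$, every admissible $H$ is independent of $B$. By Lemma 3.1(a), $C_{Y,H}$ is then within $1/L$ of the independence copula. ∎

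**Remark 1.** By (i) and (ii), $\Lambda_M(\gamma)=1$ for every $\gamma>M_0$ if and only if $\theta_2(M)=M_0$. We call such a metric *fully boostable*.

## 4 Metric studies

We now apply Theorem 3.2 to the metrics of Section 2.2, and then turn to noisy returns.

### 4.1 IC and Product Metrics

**Theorem 4.1.** *Every product metric is fully boostable.*

*Proof.* Subtracting a constant from $J$ only shifts the metric, so assume $\int J=0$. Choose $u_0\in(0,1)$ with $J\le0$ on $(0,u_0)$ and $J\ge0$ on $(u_0,1)$. Fix $\sigma\in\{-1,1\}^2$. Traverse the $j$-th of these two intervals in direction $\sigma_j$, and let $J_j(a)$ be the integral of $|J|$ over the first $a$ units of length. The functions $J_1,J_2$ are continuous and nondecreasing. They start at $0$ and end at the same value.

By the intermediate value theorem, for each $t\in[0,1]$ there is $(a_1,a_2)\in[0,u_0]\times[0,1-u_0]$ with
$$a_1+a_2=t,\qquad J_1(a_1)=J_2(a_2).$$
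Take the solution with the least $a_1$. By this choice and the monotonicity of $J_1,J_2$, both $a_1(t)$ and $a_2(t)$ are nondecreasing. They sum to $t$, so they are Lipschitz.

In the strand market with $p_j=a_j'$ we have
$$\mathbb E[J(U);T\le t]=J_2(a_2(t))-J_1(a_1(t))=0\quad\text{for all }t.$$
Thus $\mathbb E[J(U)\mid T]=0$, and every admissible prediction has metric $0=M_0$. ∎

Displacement metrics differ only in how they penalize a rank error. Only one shape of penalty has the same property.

**Theorem 4.2.** *A displacement metric $-\mathbb E\,d(|U-V|)$ is fully boostable if and only if $d(x)=d(0)+cx^2$ for some $c>0$, that is, if and only if it is an increasing affine function of IC.*

*Proof.* Sufficiency follows from Theorem 4.1. Conversely, suppose $\theta_2=M_0$. Take $\sigma=(-1,1)$ and a sequence $p_n$ along which the supremum in (1) tends to $M_0$.

Fix $\lambda\in(0,1)$. In the market $(\sigma,p_n)$, the event $\{T\le\lambda\}$ is almost surely an interval of ranks $\{x_n\le U\le x_n+\lambda\}$. Pass to a subsequence with $x_n\to x$, and define
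$$D_x(v)=\int_x^{x+\lambda}d(|u-v|)\,du-\lambda\int_0^1d(|u-v|)\,du.$$
Let $|\psi|\le1$ and $\int\psi=0$. Give $(T,V)$ either of the densities $1\pm(\mathbf 1\{t\le\lambda\}-\lambda)\psi(v)$, both of which have uniform marginals. The resulting admissible predictions have metric $M_0\mp\int\psi D_{x_n}$. Letting $n\to\infty$ gives $\int\psi D_x=0$ for all such $\psi$, so $D_x$ is constant. Differentiating in $v$,
$$d(|x+\lambda-v|)-d(|x-v|)=\lambda\,(d(1-v)-d(v)),\qquad 0<v<1.$$

At $v=\frac12$, strict monotonicity of $d$ forces $x=(1-\lambda)/2$. Now put $\lambda=2s$ and $v=\frac12-z$. Since $\lambda$ was arbitrary,
$$d(z+s)-d(|z-s|)=2s\,\big(d(\tfrac12+z)-d(\tfrac12-z)\big)\qquad\text{for all }s,z\in(0,\tfrac12).$$
The left side is symmetric in $s$ and $z$. Hence the right side equals $4csz$ for a constant $c>0$. Taking $z=s$ gives $d(2s)=d(0)+c(2s)^2$. ∎

### 4.2 NDCG

One-sided NDCG is a product metric, so it is fully boostable. Averaging it with its mirror image destroys this property.

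**Theorem 4.3.** *For $M=\mathrm{NDCG}^{\pm}$ we have $\theta_2>3/8$ and $\theta_{10}=M_0$. Hence $2\le\Lambda_M(\gamma)\le9$ for $M_0<\gamma\le3/8$.*

*Proof.* With ten strands and $p\equiv(0.1,\dots,0.1)$, the return decile equals $B$. It is independent of every admissible prediction, so $\theta_{10}=M_0$.

Next take $\sigma=(-1,1)$ and any $p$. For some $x\in[0,0.2]$, the event $E=\{T>0.8\}$ consists of the lowest fraction $x$ and the highest fraction $0.2-x$ of the returns. It therefore contains a whole extreme decile, where $G(U)+G(1-U)=1024/1023$. On the rest of $E$ this sum is at least $514/1023$.

Using independent randomization, let $V$ be uniform on $[0,0.1]\cup[0.9,1]$ when $E$ occurs, and uniform on $[0.1,0.9]$ otherwise. Then
$$\mathrm{NDCG}^{\pm}=\frac52\,\mathbb E[G(U)+G(1-U);E]\ge\frac14\cdot\frac{1538}{1023}>\frac38 .\qquad∎$$

**Remark 2.** Apply the construction in Theorem 3.2(ii) with $\sigma=(-1,1)$. It gives a library of pure volatility factors that reaches $\mathrm{NDCG}^{\pm}\ge3/8$ on every reweighting. In that market $\mathbb E[U\mid T]$ and $\mathbb E[Y\mid T]$ are constant. Every combination of the factors therefore has IC zero, and every dollar-neutral portfolio built from them has expected return zero.

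### 4.3 Kendall's Tau and the Footrule

**Theorem 4.4.** *There are absolute constants $c,C>0$ such that, for $M\in\{\tau,\varphi\}$ and all $L\ge1$,*
$$cL^{-2}\le\theta_L(M)\le CL^{-2}.$$
*Consequently $\Lambda_M(\gamma)=\Theta(\gamma^{-1/2})$ for $0<\gamma\le1$.*

We treat $\tau$ here and the footrule in Appendix A. The last assertion follows from the bounds and Theorem 3.2.

*Proof for $\tau$.* Write $S_{ij}=\operatorname{sgn}(j-i)$, in any dimension, and let $|\cdot|$ be the Euclidean norm. If all directions are $+1$ and $H$ is admissible, then
$$\tau=\mathbb E[\operatorname{sgn}(H'-H)\,\kappa(T,T')],\qquad \kappa(t,t')=\operatorname{sgn}(t'-t)\langle p(t),p(t')\rangle+p(t)^\top Sp(t').\tag{2}$$
The opponent tries to cancel the first term of $\kappa$ with the second, which has rank at most $L$.

**Lower bound.** Take all directions $+1$ and any $p$. Cut $[0,1]$ into $n=2L$ equal intervals, and let $q_a$ be the average of $p$ on the $a$-th. The averages of $\kappa$ over pairs of intervals form the skew-symmetric matrix
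$$K_{ab}=\operatorname{sgn}(b-a)\langle q_a,q_b\rangle+q_a^\top Sq_b.$$
Put $e_a=q_a/|q_a|$, and define
$$\hat K_{ab}=\frac{K_{ab}}{|q_a||q_b|},\qquad N_{ab}=(1+\operatorname{sgn}(b-a))\langle e_a,e_b\rangle .$$
Since $|q_a|^2\ge1/L$, we have $|\hat K_{ab}|\le L|K_{ab}|$. The matrix $N-\hat K$ has entries $e_a^\top(\mathrm{Id}-S)e_b$, so its rank is at most $L$.

The matrix $N$ is upper triangular with unit diagonal, and $N+N^\top$ is positive semidefinite. Its singular values $s_1\ge\dots\ge s_n$ therefore satisfy
$$\prod_i(1+s_i^2)=\det(\mathrm{Id}+N^\top N)\le\det\big((\mathrm{Id}+N)^\top(\mathrm{Id}+N)\big)=4^n.$$
Thus $s_1\cdots s_L\le4^L$. As $\det N=1$, it follows that $s_{L+1}\cdots s_{2L}\ge4^{-L}$.

By the rank bound, the $i$-th singular value of $\hat K$ is at least $s_{L+i}$. The arithmetic-geometric mean inequality now shows that the trace norm of $\hat K$ is at least $L/4$. The trace norm is at most the sum of the Euclidean norms of the rows. Hence the rows of $K$ satisfy $\sum_a|K_a|\ge1/4$.

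For a random sign vector $y$, Khintchine's inequality gives $\mathbb E|(Ky)_a|\ge|K_a|/\sqrt3$. So there are sign vectors $x,y$ with $x^\top Ky\ge1/7$. Split the indices into four classes according to $(x_a,y_a)$, and write $K(A,A')=\sum_{a\in A,b\in A'}K_{ab}$. By skew-symmetry, $x^\top Ky$ is a sum of four terms $2K(A,A')$ with distinct classes $A,A'$. One of these pairs has $K(A,A')\ge1/56$.

Consider the two three-valued predictions that put $A$ below $A'$ and put the remaining intervals at the top or at the bottom. Their values of $\tau$ average to $2K(A,A')/n^2$. Hence $\theta_L(\tau)\ge1/(112L^2)$.

**Upper bound.** We may assume $L\ge4$. Put $\ell=\lfloor L/4\rfloor$. For any $\sigma$, some $2\ell$ strands have the same direction, and we use only those. Replacing $T$ by $1-T$ if necessary, we take the direction to be $+1$. We will make $p$ constant on each of $n\asymp\ell$ intervals, in such a way that $\kappa$ vanishes between different intervals.

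For $1\le k<\ell/2$, let $u_k,v_k\in\mathbb R^\ell$ have entries $\sin(2\pi kj/\ell)$ and $\cos(2\pi kj/\ell)$. All these vectors have sum zero. Summing a geometric series shows that, up to constant vectors,
$$u_k^\top S=-\cot(\pi k/\ell)\,v_k^\top,\qquad v_k^\top S=\cot(\pi k/\ell)\,u_k^\top.$$
So different frequencies are orthogonal for both the inner product and the form $S$, and $u_k^\top Sv_k=-\frac\ell2\cot(\pi k/\ell)$.

Let $n$ be the largest power of two not exceeding $\max(1,\ell/144)$. Take a complete binary tree with $n$ leaves, ordered from left to right. Number its internal nodes $1,\dots,n-1$, so that the parent of $k$ is $\lfloor k/2\rfloor$. Write $k'\prec k$ if $k'$ is a proper ancestor of $k$, and define $\alpha_k>0$ recursively by
$$\alpha_k^2=\tan(\pi k/\ell)\Big(2+\sum_{k'\prec k}\alpha_{k'}^2\Big).\tag{3}$$
The $\alpha_k$ sum to at most $1$ along every path from the root. Indeed, as long as this holds for the ancestors of $k$, equation (3) gives $\alpha_k^2\le12k/\ell$. The sum down to $k$ is then at most $\sqrt{12n/\ell}/(1-2^{-1/2})\le1$.

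For a leaf $a$, form $g_a$ by adding one term for each ancestor $k$. The term is $\alpha_ku_k$ if $a$ lies in the left subtree of $k$, and $\alpha_kv_k$ otherwise. Then $\|g_a\|_\infty\le1$, so
$$q_a=\frac1{2\ell}(\mathbf 1+g_a,\ \mathbf 1-g_a)\in\mathbb R^{2\ell}$$
is a probability vector with $|q_a|^2\le1/\ell$. The vector $(g_a,-g_a)$ has zero sum and zero first moment, so it is orthogonal to the constant vector for both forms. If $a<b$ have last common ancestor $k$, then by (3)
$$4\ell^2\big(\langle q_a,q_b\rangle+q_a^\top Sq_b\big)=2\ell+2\langle g_a,g_b\rangle+2g_a^\top Sg_b=\ell\Big(2+\sum_{k'\prec k}\alpha_{k'}^2-\alpha_k^2\cot\frac{\pi k}\ell\Big)=0 .$$

Let $p=q_a$ on the $a$-th of $n$ equal intervals. Then $\kappa=0$ between different intervals, and $|\kappa|\le1/\ell$ within each. By (2), every admissible prediction has $\tau\le1/(n\ell)\le288/\ell^2$. ∎

### 4.4 Robustness

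By Theorem 4.1, a library of positive IC level determines the return rank almost exactly, so it cannot exist in a noisy market. We now let the library fail on reweightings where every predictor is poor. Assumptions of this kind are used in agnostic boosting (Kalai et al., 2008) and in boosting for regression (Globus-Harris et al., 2023).

**Theorem 4.5.** *Let $P$ be any market and $\alpha,\gamma,\varepsilon\in(0,1)$. Suppose that on every reweighting where some function of $X$ has IC at least $\alpha$, some $h\in\mathcal H$ has IC at least $\gamma$. Then there is a function $f$ of at most $\lceil1/\varepsilon\rceil\lceil\frac92\gamma^{-2}\log\frac1\varepsilon\rceil$ factors in $\mathcal H$ such that*
$$\mathbb E\big|f(X)-\mathbb E[U\mid X]\big|\le\tfrac23\alpha+\varepsilon,\qquad \rho_P(f)\ge\sup_h\rho_P(h)-8\alpha-12\varepsilon,$$
*where the supremum is over all measurable functions of $X$. The function $f$ is a network with one hidden layer of sigmoid units, whose inputs are monotone transforms of the factors. If $\mathcal H$ has level $\gamma$, then also $\mathbb E|f(X)-U|\le\varepsilon$.*

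We split the return at several cutoffs, as in Frank and Hall (2001), and run confidence-rated AdaBoost (Schapire and Singer, 1999) at each. The additional step is a square-root reweighting that turns IC into a classification margin exactly.

*Proof.* Fix a cutoff $c\in(0,1)$ and let $Z=\operatorname{sgn}(U-c)$. For a bounded score $F$, put $\mathcal R=\mathbb Ee^{-ZF(X)}$. Start from $F=0$. At the start and after each update, add to $F$ the constant that minimizes $\mathcal R$. Then $\mathcal R\le1$, and
$$\nu_\pm=\frac2{\mathcal R}\,e^{-ZF}\,\mathbf 1\{Z=\pm1\}\,P$$
are probability measures.

Let $D$ be the $\nu_Z$-mass of the ranks between $c$ and $U$. It is uniform under each of $\nu_\pm$, so
$$Q=\frac{\nu_++\nu_-}{4\sqrt D}$$
is a reweighting. The rank of the return under $Q$ is $\frac12+\frac12Z\sqrt D$. For a factor $h$, define $\bar h(x)=Q(h<h(x))-Q(h>h(x))\in[-1,1]$, the conditional mean of $2V-1$. The square roots cancel, and
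$$\rho_Q(h)=3\,\mathbb E_Q[Z\sqrt D\,\bar h]=\tfrac34\big(\mathbb E_{\nu_+}\bar h-\mathbb E_{\nu_-}\bar h\big).\tag{4}$$

Suppose some $h\in\mathcal H$ has $\rho_Q(h)\ge\gamma$. By (4) and convexity, adding $s\bar h$ to $F$ with $s\ge0$ multiplies $\mathcal R$ by at most $\cosh s-\frac23\gamma\sinh s$. The best $s$ gives a factor $\sqrt{1-4\gamma^2/9}\le e^{-2\gamma^2/9}$. Stop when $\mathcal R\le\varepsilon$ or when no such $h$ exists. This takes at most $\lceil\frac92\gamma^{-2}\log\frac1\varepsilon\rceil$ updates.

At the end, put $\pi_c=1/(1+e^{-2F})$ and $\eta_c=P(U>c\mid X)$. Let $\Delta\le1$ be the total variation distance between the laws of $X$ under $\nu_+$ and $\nu_-$. The identity
$$(e^F+e^{-F})(\eta_c-\pi_c)=\eta_ce^{-F}-(1-\eta_c)e^F$$
gives $\mathbb E|\eta_c-\pi_c|\le\mathcal R\Delta/2$. By (4), the indicator of a set attaining $\Delta$ has IC $\frac34\Delta$ under $Q$. So if we stopped for lack of a factor, then $\Delta<\frac43\alpha$. In either case,
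$$\mathbb E|\eta_c-\pi_c|\le\max(\tfrac23\alpha,\tfrac12\varepsilon).$$

Let $k=\lceil1/\varepsilon\rceil$, and let $f$ be the average of $\pi_c$ over $c=(i-\frac12)/k$, $i=1,\dots,k$. The corresponding average of $\mathbf 1\{U>c\}$ is within $\varepsilon/2$ of $U$. This proves the first inequality.

For the second, define $\bar h$ using $P$, so that $\rho_P(h)=6\,\mathbb E\big[\mathbb E[U\mid X]\,\bar h\big]$. With an independent copy $X'$,
$$\mathbb E[f\bar h]=\tfrac12\,\mathbb E\big[(f(X)-f(X'))\operatorname{sgn}(h(X)-h(X'))\big]\le\mathbb E[f\bar f].$$
Hence $\rho_P(h)-\rho_P(f)\le12\,\mathbb E\big|f-\mathbb E[U\mid X]\big|$.

Finally, if $\mathcal H$ has level $\gamma$, every run ends with $\mathcal R\le\varepsilon$. The last claim then follows from $|\pi_c-\mathbf 1\{U>c\}|\le\frac12e^{-ZF}$. ∎

**Remark 3.** The first inequality has no analogue for $\tau$, $\varphi$ or $\mathrm{NDCG}^{\pm}$ at levels close to chance. For $\gamma<\theta_2$, the library of Theorem 3.2(ii) meets the corresponding hypothesis for every $\alpha$. Yet every combination of its factors has mean distance at least $1/32$ from $\mathbb E[U\mid X]=U$.

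## 5 Conclusion

We have determined what can be generated from a library that keeps a fixed level under reweighting. For every continuous rank metric, and away from the thresholds, the answer is decided by the strand markets. Any positive IC yields an almost perfect ranking, and no essentially different displacement metric has this property. Kendall's tau and the footrule can leave order $\gamma^{-1/2}$ candidates, and two-sided NDCG can reward factors that carry no direction at all. For IC, the result extends to noisy returns when the library detects the signals that are present. This gives a theoretical reason for the preference for IC that Zhang et al. (2021) found in data.

Our results concern the population, and we have not tested their assumptions on a real factor library. The case $\gamma=\theta_{L+1}$ is not covered by Theorem 3.2, and we have not optimized its polynomial. It would also be useful to find sharp sample sizes, and to study libraries that are only assumed to work under weights depending on $X$ alone.

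## References

Bressan, M., Brukhim, N., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S. and Thiessen, M., Of dice and games: a theory of generalized boosting. arXiv:2412.08012, 2024.

Bressan, M., Brukhim, N., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S. and Thiessen, M., Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696, 2026.

Brukhim, N., Daniely, A., Mansour, Y. and Moran, S., Multiclass boosting: simple and intuitive weak learning criteria. In *NeurIPS*, 2023.

Dvoretzky, A., Wald, A. and Wolfowitz, J., Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 1951, 22, 1–21.

Dwork, C., Kim, M.P., Reingold, O., Rothblum, G.N. and Yona, G., Outcome indistinguishability. In *STOC*, 2021.

Erdős, P. and Szekeres, G., A combinatorial problem in geometry. *Compositio Mathematica*, 1935, 2, 463–470.

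Frank, E. and Hall, M., A simple approach to ordinal classification. In *ECML*, 2001.

Freund, Y., Iyer, R., Schapire, R.E. and Singer, Y., An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, 2003, 4, 933–969.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A. and Sorrell, J., Multicalibration as boosting for regression. In *ICML*, 2023.

Hébert-Johnson, Ú., Kim, M.P., Reingold, O. and Rothblum, G.N., Multicalibration: calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

Kalai, A.T., Mansour, Y. and Verbin, E., On agnostic boosting and parity learning. In *STOC*, 2008.

Lin, Y., Su, Y. and Yang, Y., LambdaRankIC: directly optimizing rank IC for financial prediction. arXiv:2605.00501, 2026.

Long, P.M. and Servedio, R.A., Boosting the area under the ROC curve. In *NIPS*, 2007.

Nelsen, R.B., *An Introduction to Copulas*, 2nd ed., Springer, 2006.

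Schapire, R.E., The strength of weak learnability. *Machine Learning*, 1990, 5, 197–227.

Schapire, R.E. and Singer, Y., Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 1999, 37, 297–336.

Trevisan, L., Tulsiani, M. and Vadhan, S., Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

Xu, J. and Li, H., AdaRank: a boosting algorithm for information retrieval. In *SIGIR*, 2007.

Zhang, X., Wu, L. and Chen, Z., Constructing long-short stock portfolio with a new listwise learn-to-rank algorithm. arXiv:2104.12484, 2021.

## Appendix A More on the footrule

We prove Theorem 4.4 for $\varphi$. In a strand market, define
$$a(t,v)=\int_0^1|u-v|\,du-\mathbb E\big[|U-v|\ \big|\ T=t\big].$$
Every admissible prediction has $\varphi=3\,\mathbb E\,a(T,V)$.

**Lower bound.** Take any $\sigma$ and $p$. Since $\int a(t,v)\,dt=0$, the function $b(t,v)=a(t,v)-\int a(t,v')\,dv'$ integrates to zero in each variable, and $\varphi=3\,\mathbb E\,b(T,V)$.

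Form $s(t,v)$ from $\operatorname{sgn}b(t,v)$ by subtracting its two one-variable means and adding back its overall mean. Then $|s|\le4$, so $1+s/4$ is a density with uniform marginals. Giving $(T,V)$ this density yields $\varphi=\frac34\iint|b|$.

Given $T=t$, the rank $U$ takes at most $L$ values. Also $\int_0^1|u-v|\,du=v^2-v+\frac12$. So $b(t,\cdot)$ is a monic quadratic on each of at most $L+1$ intervals that cover $[0,1]$.

On an interval of length $\lambda$, a monic quadratic has $L^1$ norm at least $\lambda^3/16$. To see this, integrate it against the function equal to $-1$ on the middle half and $+1$ elsewhere, which annihilates affine functions. Summing over the intervals and using convexity gives
$$\theta_L(\varphi)\ge\frac3{64(L+1)^2}.$$

**Upper bound.** As for $\tau$, we use only $\ell=\lceil L/2\rceil$ strands of a common direction, taken to be $+1$. We apply the classical periodizing substitution from numerical integration.

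Let $Z$ have distribution function $\Phi(z)=3z^2-2z^3$ on $[0,1]$. Put $B=\lceil\ell Z\rceil$, and let $T$ be the rank of $T_0=\ell Z-B+1$. Up to an increasing transformation of the return, this is a strand market with $U=\Phi(Z)$.

Let $\psi$ be the constant $1$ or one of the functions $|\cdot-v|$, and put $F_\psi(z)=\Phi'(z)\psi(\Phi(z))$. Then
$$\mathbb E[\psi(U)\mid T_0=t]=\frac{\sum_{j=0}^{\ell-1}F_\psi((j+t)/\ell)}{\sum_{j=0}^{\ell-1}F_1((j+t)/\ell)}.$$
The function $F_\psi$ is Lipschitz and vanishes at $0$ and $1$. Its derivative has bounded variation, uniformly in $v$. Its $k$-th Fourier coefficient is therefore $O(k^{-2})$.

Averaging over $\ell$ equally spaced points retains only the frequencies divisible by $\ell$. Hence
$$\frac1\ell\sum_{j=0}^{\ell-1}F_\psi\Big(\frac{j+t}\ell\Big)=\int_0^1\psi(u)\,du+O(\ell^{-2}),$$
uniformly in $t$ and $v$. For large $\ell$ this gives $a(t,v)=O(\ell^{-2})$ uniformly, and small $\ell$ are absorbed in the constant. So $\theta_L(\varphi)=O(L^{-2})$. ∎
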